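# Lower Bounds and the Ordering of Timescales for a Parameterized Actor Algorithm in Finite-Horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

The algorithm P-ACA of Bhatnagar and Abdulla updates the decision rules at all $T$ stages of a Markov decision process together, each on its own timescale. We study how fast it approaches stationarity under state-aggregation features and admissible power-law step-sizes. When the actor step-sizes decay more slowly than $1/n$, we prove a worst-case lower bound of order $N^{-\gamma}$ on the stationarity gap after $N$ updates, with an explicit $\gamma$. For problems with bounded first derivatives and Lipschitz stage gradients, a matching upper bound holds for the mean gap, provided the estimation error decays fast enough. If later stages run at least as fast as earlier ones, $\gamma$ is exponentially small in $T$ or zero. With one common step-size, reaching a small gap $\epsilon$ can take more than $\epsilon^{-2^{T-1}}$ updates. The largest exponent, of order $1/T$, is obtained by reversing the prescribed order of timescales. A smooth three-stage example shows that the iterates need not converge to the stationary set.

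**Keywords:** Finite-horizon Markov decision processes, multi-timescale stochastic approximation, actor-critic algorithms, SPSA, lower bounds, Barker sequences

## 1. Introduction

A finite-horizon Markov decision process (MDP) is classically solved by backward induction [1]. This requires the transition probabilities and a table with one entry for each state and stage. Simulation removes the first requirement, and a parameterized policy removes the second.

Bhatnagar and Abdulla [2] combine the two in their algorithm P-ACA. At each stage it simulates trajectories from uniformly chosen states, estimates a gradient by simultaneous perturbation stochastic approximation (SPSA) [3], and adjusts the parameter of that stage. No stage waits for another. Backward induction is imitated by nested timescales [4], with later stages running faster than earlier ones. Theorem 2 of [2] asserts convergence to the set on which all projected stage gradients vanish. Rates of convergence are left open there.

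Rates for coupled recursions are known under stability assumptions. The linear two-timescale case is treated in [5]. For nested composition problems, the multi-timescale upper bounds of [6] have exponents that deteriorate with the number of levels. Under strong monotonicity, exponents independent of that number are obtained in [7, 8]. Lower bounds for two nonlinear timescales appear in [9, 10], and the example in [10] is a planar rotation tuned to the step-sizes. For layerwise training, [11] proves a descent inequality with a drift term and assumes that the drift is summable.

For finite-horizon MDPs, stage-by-stage policy search goes back to [12]. Simultaneous and backward training of tabular softmax policies are compared in [13], where the upper bounds differ by powers of the horizon. We know of no earlier lower bound for P-ACA, nor of one for coupled gradient recursions whose exponent decays geometrically in their number.

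We consider P-ACA with indicator features of equal-sized cells and actor step-sizes $c_{n,r}=n^{t_r-1}$ at stages $r=0,\dots,T-1$. The step-sizes obey the noise conditions of [2], stated as Assumption (B) below. The relevant exponent is

$$\gamma=\max\Big\{0,\ \min_{0\le r\le T-1}\Big(t_r-\sum_{s=r}^{T-2}2^{\,r-s-1}t_s\Big)\Big\}.$$

Our results are as follows.

1. Suppose all $t_r>0$. For each large $N$ there is an MDP with 60 states and five features on which, with probability at least $0.9$, every iterate between $N$ and $2N$ has stationarity gap $\Omega(N^{-\gamma})$. Each stage objective is convex in its own parameter. A version of the bound holds with any fixed number of uniformly bounded derivatives (Theorem 1).

2. For bounded first derivatives and Lipschitz stage gradients, the expected mean gap over the same range is $O(N^{-\gamma})$, provided the estimation error decays fast enough (Theorem 2). The exponent is then exact.

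3. If $t_0\le\dots\le t_{T-1}$, then $\gamma\le t_02^{1-T}$. For given $t_0$, the largest value of $\gamma$ is $t_0/T$, and it is attained with the *earlier* stages faster (Corollary 1).

4. If $T=3$ and $t_1,t_2>0$, there is a single infinitely differentiable MDP on which, with probability at least $0.9$, the gap does not tend to zero (Theorem 3). Hence Theorem 2 of [2], read as convergence of the whole policy, needs a further hypothesis.

These results concern the stochastic algorithm itself, including its simulation noise, critic averaging and projection.

Section 2 describes the setting and a construction used in both examples. Section 3 contains the analysis, Section 4 compares step-size schedules, and Section 5 concludes.

## 2. Framework and Algorithm

Consider an MDP with horizon $T\ge2$, finite state space $S$, transition probabilities $p_r(i,a,i')$, single-stage costs $g_r(i,a,i')$ and terminal cost $g_T$. The action set is $U=[-16,16]$ in every state, and $\Gamma$ denotes coordinatewise projection onto $U$. We write $\|\cdot\|$ for the maximum norm.

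The states are divided into $K$ cells of equal size, and the features are the indicators of these cells. A policy is thus a vector $\theta=(\theta_r^j)\in U^{KT}$, where $\theta_r^j$ is the action taken in cell $j$ at stage $r$.

Let $J_r^j(\theta)$ be the cost-to-go from stage $r$, averaged over the states of cell $j$. It depends only on $\theta_r^j$ and on the later parameters. Define

$$h_r^j=\frac{\partial J_r^j}{\partial\theta_r^j},\qquad G(\theta)=\max_{r,j}\big|\theta_r^j-\Gamma(\theta_r^j-h_r^j(\theta))\big|.$$

The projected gradient $\Pi_{\Phi_r}\nabla_rV_r$ of [2] equals $h_r^j$ on cell $j$. The *stationarity gap* $G$ therefore vanishes on the limit set of [2, Theorem 2]. It also vanishes at stationary points on the boundary.

For an integer $k\ge1$ we use the following regularity condition.

**Assumption (A$_k$)** The costs and their first $k$ derivatives in $a$ are at most one in absolute value, and $\sum_{i'}|\partial_a^lp_r(i,a,i')|\le1$ for $1\le l\le k$. Also $|J_r^j|\le1$, and $J_r^j$ and $h_r^j$ are 1-Lipschitz in each coordinate.

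### 2.1 Overview and Motivation

We first explain the exponent informally. Between updates $N$ and $2N$, the step-sizes of stage $r$ add up to about $\tau_r=N^{t_r}$. Suppose stage $r+1$ travels a distance $P_{r+1}$ in this period. Its motion can raise the objective of stage $r$ by a total of about $P_{r+1}$. Descending a slope $\eta$ lowers that objective by $\tau_r\eta^2$. So a slope $\eta=(P_{r+1}/\tau_r)^{1/2}$ can be sustained, and stage $r$ then travels

$$P_r=(\tau_rP_{r+1})^{1/2}.$$

With equal step-sizes, the speed of each stage is the square root of the speed of the next. A tiny drift at the last stage thus keeps the first stage far from stationarity.

To realize this, we make each stage chase a target that oscillates rapidly as the next stage moves. The difficulty is that the target must never be caught, whichever direction that motion takes. We use a trigonometric polynomial whose minimum modulus exceeds the modulus of each of its coefficients.

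### 2.2 The Algorithm P-ACA

For these features, the algorithm of [2, Section 2.3] takes the following form. The factor $(\Phi_r^T\Phi_r)^{-1}$ has been absorbed into the critic. Start from $\theta_1=0$ and critics $s_{0,r}=0\in\mathbb R^K$, and fix an integer $L\ge1$. At update $n\ge1$, do the following for each stage $r$.

- **Critic.** Set $s=s_{n-1,r}$ and repeat the following $L$ times. Draw a state uniformly and let $j$ be its cell. Draw $\Delta=\pm1$ uniformly. Simulate two trajectories from this state at stage $r$, with first actions $\Gamma(\theta^j_{n,r}\pm\delta_n\Delta)$ and later actions given by $\theta_n$. With $C^\pm$ their total costs and $\mathbf e_j$ the $j$th unit vector, set
$$s:=s+b_n\Big(K\,\frac{C^+-C^-}{2\delta_n\Delta}\,\mathbf e_j-s\Big).$$
Call the final value $s_{n,r}$.
- **Actor.** Set $\theta_{n+1,r}=\Gamma(\theta_{n,r}-c_{n,r}s_{n,r})$.

**Assumption (B)** The step-sizes are $c_{n,r}=n^{t_r-1}$, $\delta_n=n^{-d}$ and $b_n=n^{-\beta}$, with $t_r\ge0$ and $\beta>0$. With $\bar t=\max_rt_r$,

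$$\xi:=\min\{d,\ \tfrac12-\bar t-d,\ 1-\bar t-d-\beta\}>0.$$

This expresses the requirements $\delta_n\to0$, $\sum_n(c_{n,r}/\delta_n)^2<\infty$ and $c_{n,r}/\delta_n=o(b_n)$ of [2], and it is in force throughout. The nesting prescribed in [2] is $t_0<\dots<t_{T-1}$. We allow any order.

For a given $k$, define

$$m_{T-1}=0,\qquad m_r=\frac{t_r+km_{r+1}}{k+1},\qquad \gamma_k=\max\{0,\min_r(t_r-m_r)\}.\tag{1}$$

The exponent $\gamma$ of Section 1 is $\gamma_1$.

### 2.3 Construction of MDPs with Prescribed Objectives

Let smooth functions $q_r$ and $f_r^{jl}$ on $U$ be given, where $j,l$ range over the cells and $f_0^{jl}=f_T^{jl}=0$. Cell $l$ has $2K+2$ states: a source $o_l$, a sink, and states $(l,j,+)$ and $(l,j,-)$ for each $j$. At stage $r$, under action $a$:

- The source $o_j$ costs $(2K+2)q_r(a)$. For each $l$, it moves to $(l,j,\pm)$ with probability $(1\pm a/16)/(2K)$.
- The state $(l,j,\pm)$ costs $\mp16K(2K+2)f_r^{jl}(a)$ and moves to a sink.
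- Sinks are absorbing and cost nothing.

The terminal cost is zero. The costs of $(l,j,+)$ and $(l,j,-)$ cancel in the cell average, so only the source contributes. This gives

$$J_r^j(\theta)=q_r(\theta_r^j)-\theta_r^j\sum_lf_{r+1}^{jl}(\theta_{r+1}^l).\tag{2}$$

A trajectory started at stage $r$ incurs costs involving only $q_r$, $f_r$ and $f_{r+1}$.

## 3. Convergence Analysis

### 3.1 The Estimation Error

Let $\hat h^j_{n,r}$ be the difference of $J_r^j$ at the two actions $\Gamma(\theta^j_{n,r}\pm\delta_n)$, divided by $2\delta_n$, with the later parameters held at $\theta_n$. Define $M_{1,r}=0$ and

$$M_{n+1,r}-M_{n,r}=c_{n,r}(s_{n,r}-\hat h_{n,r}),\qquad \mathrm{osc}_r(m)=\sup_{n,n'\ge m}\|M_{n,r}-M_{n',r}\|.$$

**Lemma 1** *Suppose every trajectory started at stage $r$ has total cost at most $A_r$ in absolute value. Then*

$$\big(\mathbb E\,\mathrm{osc}_r(m)^2\big)^{1/2}\le CA_r\,m^{t_r-\bar t-\xi},$$

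*where $C$ depends only on $K$, $L$ and $\xi$.*

**Proof:** Drop the index $r$ and put $B_n=1-(1-b_n)^L\ge b_n$. Then $s_n=(1-B_n)s_{n-1}+B_nD_n$, where $D_n$ is a deterministic convex combination of the $L$ estimates. The conditional mean of $D_n$ given the past is $\hat h_n$. Both $\|D_n\|$ and $\|s_n\|$ are at most $KA/\delta_n$. With $\kappa_n=c_n(1-B_n)/B_n$,

$$M_{n+1}-M_n=c_n(D_n-\hat h_n)-\kappa_n(s_n-s_{n-1}).$$

The first term is a martingale difference. By Doob's inequality, it contributes at most $CAm^{t+d-1/2}$ to the $L^2$ norm of the oscillation.

For the second term, $\kappa_n\le n^{t+\beta-1}$, and differentiation in $n$ gives $|\kappa_{n+1}-\kappa_n|\le(L+1)n^{t+\beta-2}$. Summation by parts bounds its contribution by $CAm^{t+d+\beta-1}$. Both exponents are at most $t-\bar t-\xi$. □

**Lemma 2** *Let $\rho_n\in[0,1]$. Suppose real sequences satisfy one of the recursions*

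$$x_{n+1}=\rho_nx_n-(M_{n+1}-M_n)\quad\text{or}\quad x_{n+1}=\rho_n\big(x_n-(M_{n+1}-M_n)\big)$$

*for all $n\ge m$. Then*

$$|x_n|\le|x_m|\prod_{l=m}^{n-1}\rho_l+\max_{m\le l\le n}|M_n-M_l|.$$

*In particular, the sequence defined by*

$$\tilde\theta_{m,r}=\theta_{m,r},\qquad\tilde\theta_{n+1,r}=\Gamma(\tilde\theta_{n,r}-c_{n,r}\hat h_{n,r})\tag{3}$$

*satisfies $\|\theta_{n,r}-\tilde\theta_{n,r}\|\le\mathrm{osc}_r(m)$ for all $n\ge m$.*

**Proof:** Unrolling either recursion gives $x_n=x_m\prod_l\rho_l-\sum_lp_l(M_{l+1}-M_l)$, with $0\le p_m\le\dots\le p_{n-1}\le1$. Setting $p_{m-1}=0$, the sum equals $\sum_l(p_l-p_{l-1})(M_n-M_l)$. This proves the bound.

Since $\Gamma$ is nondecreasing and 1-Lipschitz, each coordinate of $\theta_{n,r}-\tilde\theta_{n,r}$ satisfies the second recursion. □

### 3.2 The Lower Bound

In this subsection $K=5$ and $\underline t=\min_rt_r>0$. The constants $C,C_0,C_1$ may depend on $k,L,d,\beta,\bar t,\underline t$, but not on $T$ or $N$. Let

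$$\Lambda=C_1T,\qquad\zeta=\Lambda^{-1/2},\qquad N\ge(C_0T)^{C_0},$$

where first $C_1$ and then $C_0$ are taken sufficiently large.

We treat two cases together. If all $t_r$ are equal, put $n_0=1$ and $H=0$. Otherwise put $n_0=\lceil N/2\rceil$ and $H=\lfloor N/(4T)\rfloor$. In both cases let $\nu_r=n_0+(T-1-r)H$, so that $\nu_r\le N$.

**Choice of scales.** Let $\tau_r=N^{t_r}$, $P_{T-1}=1/\Lambda$ and $\eta_{T-1}=P_{T-1}/\tau_{T-1}$. For $r=T-2,T-3,\dots$, put

$$\lambda_r=\min\{\Lambda^{-2},(P_{r+1}/\tau_r)^{1/(k+1)}\},\qquad\eta_r=\lambda_r^k/\Lambda,\qquad P_r=\tau_r\eta_r.$$

Call stage $r$ *capped* if $\lambda_r=\Lambda^{-2}$. Stop at the first capped stage, or at stage $0$ if none is capped, and denote the stopping stage by $r_*$. Finally, let

$$a_{n,r}=c_{n,r}\eta_r,\qquad\vartheta_{n,r}=a_{n,r+1}/\lambda_r.$$

Here $a_{n,r}$ will be the rate at which stage $r$ approaches its target, and $\vartheta_{n,r}$ the rate at which the target turns.

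**Lemma 3** *For $r_*\le r\le T-2$ and $n_0\le n\le2N$:*

(a) *$\eta_r,\eta_{r+1}\le\Lambda^{-3}$, $\lambda_r\ge1/N$ and $P_r\ge16T\log N$.*

(b) *$\Lambda/(2N)\le\vartheta_{n,r}\le1/\Lambda$ and $a_{n,r}\le2\vartheta_{n,r}/\Lambda$. If $r\le T-3$, also $\vartheta_{n,r+1}\le2\vartheta_{n,r}/\Lambda$.*

(c) *$(\eta_r+\eta_{r+1})N^{t_{r+1}-\bar t}\le2\lambda_r/\Lambda$.*

*Moreover, $\max_{r\ge r_*}\eta_r\ge\Lambda^{-2k-1}N^{-\gamma_k}$.*

**Proof:** We have $P_{r+1}\ge\Lambda\lambda_rP_r$, with equality at uncapped stages. It follows that $P_{r+1}\ge1/\Lambda$ for every $r\ge r_*$.

At an uncapped stage, $P_r=\Lambda^{-1}\tau_r^{1/(k+1)}P_{r+1}^{k/(k+1)}$, so induction gives $P_r\ge\Lambda^{-k-1}N^{m_r}$. This bound also holds at $r=T-1$. At a capped stage, $\eta_r=\Lambda^{-2k-1}$. These facts prove the last assertion.

They also give $P_r\ge\Lambda^{-2k-1}N^{\underline t/(k+1)}$ for $r\le T-2$. Our choice of $N$ makes this at least $16T\log N$ and ensures $N^{\underline t}\ge\Lambda^2$. Since $P_{r+1}/\tau_r\ge1/(\Lambda\sqrt N)\ge1/N$, part (a) follows.

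For (b), note that $a_{n,r}=(P_r/N)(n/N)^{t_r-1}\ge P_r/(2N)$. Applied at stage $r+1$, this gives the lower bound on $\vartheta_{n,r}$. Next,

$$\frac{\vartheta_{n,r}}{a_{n,r}}=\frac{P_{r+1}}{\lambda_rP_r}\Big(\frac nN\Big)^{t_{r+1}-t_r}.\tag{4}$$

The last factor lies in $[1/2,2]$. So the ratio is at least $\Lambda/2$, and it is at most $2\Lambda$ if $r$ is uncapped. Hence $\vartheta_{n,r}\le2\Lambda\eta_r\le1/\Lambda$ at an uncapped stage, while $\vartheta_{n,r}\le\Lambda^2\eta_{r+1}\le1/\Lambda$ at a capped one. If $r\le T-3$, stage $r+1$ is uncapped, and therefore

$$\vartheta_{n,r+1}\le2\Lambda a_{n,r+1}=2\Lambda\lambda_r\vartheta_{n,r}\le2\vartheta_{n,r}/\Lambda.$$

For (c), we have $\eta_r\le\lambda_r/\Lambda$. The remaining term is $P_{r+1}N^{-\bar t}$. It is at most $\lambda_r^{k+1}\le\lambda_r/\Lambda$ if $r$ is uncapped, and at most $\eta_{r+1}\le\lambda_r/\Lambda$ if $r$ is capped. □

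**The MDP.** Index the cells by $j=-2,\dots,2$. For $z\in\mathbb C$ and $\psi\in\mathbb R^5$, put

$$\ell_j(z)=\operatorname{Re}z+j\operatorname{Im}z,\qquad\ell=(\ell_j)_j,\qquad F(\psi)=\sum_jw_je^{\mathrm i\psi^j},$$

where $w=(1,1,1,-1,1)$ is the Barker sequence of length five [14]. With $u=\cos(2\operatorname{Im}z)$,

$$|F(\ell(z))|^2=5+2\cos(2\operatorname{Im}z)+2\cos(4\operatorname{Im}z)=3+2u+4u^2\ge\tfrac{11}4.\tag{5}$$

Apply Section 2.3 with $q_{T-1}(a)=-\eta_{T-1}a$, with $q_r(a)=\eta_ra^2/2$ for $r_*\le r\le T-2$, and with

$$f_{T-1}^{j0}(a)=3\eta_{T-2}\,\ell_j(e^{\mathrm ia/\lambda_{T-2}}),\qquad f_{r+1}^{jl}(a)=\eta_rw_l\,\ell_j(e^{\mathrm ia/\lambda_r})\quad(r_*\le r\le T-3).$$

All other functions are zero. These functions and their first $k$ derivatives are bounded by $C/\Lambda$. By (2), Assumption (A$_k$) holds when $C_1$ is large.

Let $\psi_{n,r}=\theta_{n,r+1}/\lambda_r$ for $r\le T-3$. Let $\psi_{n,T-2}$ have all five entries equal to $\theta^0_{n,T-1}/\lambda_{T-2}$. Since $\sum_jw_j=3$,

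$$h_r(\theta_n)=\eta_r\big(\theta_{n,r}-\ell(F(\psi_{n,r}))\big)\quad(r_*\le r\le T-2),\qquad h_{T-1}=-\eta_{T-1}\ell(1).\tag{6}$$

Define complex sequences by $z_{1,r}=0$ and $z_{n+1,r}=z_{n,r}+a_{n,r}v_{n,r}$, where

$$v_{n,T-1}=1,\qquad v_{n,r}=F(\psi_{n,r})-z_{n,r}\quad(r_*\le r\le T-2).$$

For $r\le T-2$, convexity gives $|z_{n,r}|\le5$, and hence $|v_{n,r}|\le10$. For $n\le2N$, we also have $0\le z_{n,T-1}\le2/(\Lambda\underline t)\le1$.

**Lemma 4** *With probability at least $0.9$, both of the following hold.*

(a) *$\|\theta_{n,r}-\ell(z_{n,r})\|\le\zeta$ and $\|\theta_{n,r}\|\le13$, for all $r\ge r_*$ and $n\le2N$.*

(b) *For each $r_*\le r\le T-2$ there is a sequence $y_{n,r}$, differing from $z_{n,r+1}$ by a quantity independent of $n$, such that*

$$\|\psi_{n,r}-\ell(y_{n,r})/\lambda_r\|\le2\zeta\qquad(\nu_{r+1}\le n\le2N).$$

**Proof:** In Lemma 1 we may take $A_r=C(\eta_r+\eta_{r-1})$, with $\eta_{r_*-1}=0$. By Lemma 3(a) and (c), the variables $\mathrm{osc}_r(1)$ and $\mathrm{osc}_{r+1}(n_0)/\lambda_r$ have $L^2$ norm at most $C/\Lambda$. By Chebyshev's inequality, all of them are at most $\zeta$, except with probability at most $2TC^2/\Lambda\le0.1$. We work on this event.

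Put $e_{n,r}=\theta_{n,r}-\ell(z_{n,r})$. While the iterates have norm at most $13$, the perturbed actions are not clipped. Then $\hat h_{n,r}=h_r(\theta_n)$, because $J_r^j$ has degree at most two in $\theta_r^j$. Before the actor's projection is applied, (6) gives

$$e_{n+1,r}=(1-a_{n,r})e_{n,r}-(M_{n+1,r}-M_{n,r}),$$

with $1$ in place of $1-a_{n,r}$ at the last stage. By Lemma 2, $\|e_{n+1,r}\|\le\zeta$. The new iterate then has norm at most $5\sqrt5+\zeta<13$, so the projection is inactive. This proves (a) by induction.

For (b) with $r=T-2$, take $y_{n,r}=z_{n,T-1}+e^0_{n_0,T-1}$. The error is at most $\mathrm{osc}_{T-1}(n_0)/\lambda_r\le\zeta$.

For $r\le T-3$, take $y_{n,r}=z_{n,r+1}$. Lemma 2 gives

$$\|e_{n,r+1}\|\le\|e_{n_0,r+1}\|\prod_{l=n_0}^{n-1}(1-a_{l,r+1})+\zeta\lambda_r.$$

With equal step-sizes the first term is zero. In the other case, Lemma 3(a) and $a_{l,s}\ge P_s/(2N)$ show that

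$$\prod_l(1-a_{l,s})\le1/N\quad\text{over any $H$ consecutive }l\in[n_0,2N],\qquad r_*\le s\le T-2.\tag{7}$$

For $n\ge\nu_{r+1}\ge n_0+H$, the first term is therefore at most $\zeta/N\le\zeta\lambda_r$. □

The next lemma shows that no stage catches its target.

**Lemma 5** *On the event of Lemma 4, $|v_{n,r}|\ge1/2$ for all $r\ge r_*$ and $\nu_r\le n\le2N$.*

**Proof:** We use backward induction on $r$. The case $r=T-1$ is immediate. All implied constants below are absolute, and we omit the index $r$ from $a,\vartheta,\psi,y,z$.

Divide $[\nu_{r+1},2N)$ into consecutive blocks on which $\Theta=\sum\vartheta_n$ lies in $[\sqrt\Lambda,2\sqrt\Lambda]$, followed by a remainder with a smaller sum. This is possible because $\vartheta_n\le1/\Lambda$. Fix a block $[m,m')$ and let $v=v_{m,r+1}$. By the induction hypothesis, $|v|\ge1/2$.

*Step 1: stage $r+1$ moves almost in a straight line.* We claim that $v_{n,r+1}=v+O(\zeta)$ on the block. This is trivial if $r+1=T-1$. Otherwise $z_{n,r+1}$ changes by at most $10\lambda_r\Theta=O(\zeta)$. By Lemmas 4(b) and 3(b), $\psi_{n,r+1}$ changes by at most

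$$4\zeta+10\sqrt5\sum_n\vartheta_{n,r+1}=O(\zeta).$$

The claim follows because $F$ is Lipschitz.

*Step 2: at least four terms of $F$ average out.* At most one $j$ has $|\ell_j(v)|<1/20$. Indeed, two such indices would give $|\operatorname{Im}v|<1/10$ and $|\operatorname{Re}v|<1/4$, contradicting $|v|\ge1/2$.

Take any $j$ with $|\ell_j(v)|\ge1/20$, and set $\varphi_n=\ell_j(y_n)/\lambda_r$. By Step 1, $\varphi_{n+1}-\varphi_n=\vartheta_n(\ell_j(v)+O(\zeta))$. Since $\vartheta_n\le\zeta$,

$$e^{\mathrm i\varphi_{n+1}}-e^{\mathrm i\varphi_n}=\mathrm i\,\ell_j(v)\,\vartheta_ne^{\mathrm i\varphi_n}+O(\zeta\vartheta_n).$$

The left side telescopes. As $\zeta\Theta\ge1$, we obtain $\sum\vartheta_ne^{\mathrm i\varphi_n}=O(\zeta\Theta)$. By Lemma 4(b), the same holds with $\psi_n^j$ in place of $\varphi_n$. The one possible exceptional index contributes at most $\Theta$. Hence

$$\Big|\sum_{n=m}^{m'-1}\vartheta_nF(\psi_n)\Big|\le(1+O(\zeta))\Theta.\tag{8}$$

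*Step 3: stage $r$ stays near the unit disc.* Write

$$z_{m'}=(1-p)z_m+\sum_{n=m}^{m'-1}p_nF(\psi_n),\qquad p_n=a_n\prod_{l=n+1}^{m'-1}(1-a_l),\qquad p=\sum_np_n.$$

By Lemma 3(b), $\sum a_n=O(\zeta)$ on the block, and the block has length at most $4\zeta N$. By (4), the ratio $a_n/\vartheta_n$ is constant on the block up to a factor $1+O(\zeta)$. (For equal step-sizes it is exactly constant.) Thus $p_n=(p/\Theta)\vartheta_n(1+O(\zeta))$, and (8) yields

$$|z_{m'}|\le(1-p)|z_m|+p(1+O(\zeta)).$$

Iterate this over the blocks. Within a block or the remainder, $z_n$ and the running product of the factors $1-a_l$ change by $O(\zeta)$. So for $\nu_{r+1}\le n\le2N$,

$$|z_n|\le1+O(\zeta)+|z_{\nu_{r+1}}|\prod_{l=\nu_{r+1}}^{n-1}(1-a_l).$$

For $n\ge\nu_r$, the last term is zero with equal step-sizes, and is otherwise at most $5/N$ by (7).

On the other hand, (5) and Lemma 4(b) give $|F(\psi_n)|\ge1.65-O(\zeta)$. Therefore $|v_{n,r}|\ge0.65-O(\zeta)\ge1/2$. □

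**Theorem 1** *Let $k\ge1$, let Assumption (B) hold, and suppose all $t_r>0$. There is a constant $C_0=C_0(k,L,d,\beta,\bar t,\underline t)$ with the following property. For every $N\ge(C_0T)^{C_0}$ there is an MDP satisfying (A$_k$), with 60 states and five features, on which, with probability at least $0.9$,*

$$G(\theta_n)\ge(C_0T)^{-2k-1}N^{-\gamma_k}\qquad\text{for all }N\le n\le2N.$$

*If the $t_r$ are all equal, this holds for all $1\le n\le2N$. Each $J_r^j$ is convex in $\theta_r^j$.*

**Proof:** Take the MDP constructed above, the event of Lemma 4, and $\nu_{r_*}\le n\le2N$. By Lemma 4(a) and $|h_r^j|\le1$, we have $G(\theta_n)\ge\|h_r(\theta_n)\|$ for $r\ge r_*$.

At the last stage this norm is $\eta_{T-1}$. For the other stages, (6) gives $h_r(\theta_n)=\eta_r(e_{n,r}-\ell(v_{n,r}))$. Also $\max\{|\ell_1(v)|,|\ell_{-1}(v)|\}\ge|v|$ for every $v$. Lemma 5 now shows that $\|h_r(\theta_n)\|\ge\eta_r(1/2-\zeta)\ge\eta_r/4$. The last assertion of Lemma 3 completes the proof. □

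### 3.3 The Matching Upper Bound

Here $K$ is arbitrary, and $m_r$ is given by (1) with $k=1$. The descent inequality below is of the kind used in [11]. Its drift term need not be summable in our setting, so we bound it recursively through path lengths.

**Theorem 2** *Let Assumptions (A$_1$) and (B) hold, and suppose that*

$$\xi\ge\max_r(t_r-m_r),\tag{9}$$

*which is the case whenever $\xi\ge\bar t$. Then*

$$\frac1N\sum_{n=N}^{2N-1}\mathbb E\,G(\theta_n)\le CN^{-\gamma_1},$$

*where $C$ depends only on $T,K,L$ and the step-size exponents.*

**Proof:** Since $G\le1$, we may assume that $\gamma_1>0$ and $N\ge4$. Then $c_{N,r}\le1/2$.

Use the sequence (3) with $m=N$, and put $\varepsilon_N=\delta_N+KT\max_r\mathrm{osc}_r(N)$. Lemma 1 with $A_r=T+1$ gives $\mathbb E\,\varepsilon_N\le CN^{-\xi}$. By the mean value theorem and Lemma 2,

$$\hat h^j_{n,r}=\alpha\big(h_r^j(\tilde\theta_n)+e\big),\qquad\alpha\in[1/2,1],\quad|e|\le\varepsilon_N.$$

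Here $\alpha$ accounts for clipping of the perturbed actions, and both $\alpha$ and $e$ depend on $n,r,j$. For $N\le n<2N$, each coordinate of $\tilde\theta_n$ thus takes a projected gradient step. Its step-size lies in $[c_{N,r}/4,c_{N,r}]$, and its gradient error is at most $\varepsilon_N$.

Let $u^j_{n,r}$ be the increment of this coordinate. Put $R_r^j=\sum_{n=N}^{2N-1}|u^j_{n,r}|$, $R_r=\sum_jR_r^j$ and $\tau_r=Nc_{N,r}$.

*The last stage.* Here $h=h_{T-1}^j$ is a 1-Lipschitz function of one variable. Let $\Psi(x)=\int_0^x\operatorname{sign}h$, and consider a step with increment $u$.

If $|h|>2\varepsilon_N$ at the current point, then $uh\le0$ and $|u|\le\frac34|h|$. So $h$ keeps its sign along the step, and $\Psi$ decreases by $|u|$. Otherwise $|u|\le3c_{N,T-1}\varepsilon_N$. In both cases the change in $\Psi$ is at most $-|u|+6c_{N,T-1}\varepsilon_N$. Summing gives

$$R^j_{T-1}\le32+6\tau_{T-1}\varepsilon_N.\tag{10}$$

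*The earlier stages.* Write $u=u^j_{n,r}$. The projection inequality gives $(h_r^j(\tilde\theta_n)+e)u\le-u^2/c_{N,r}$. Changing first $\theta_r^j$ and then the later parameters, we get

$$J_r^j(\tilde\theta_{n+1})-J_r^j(\tilde\theta_n)\le-\frac{u^2}{2c_{N,r}}+\varepsilon_N|u|+\sum_{s>r}\sum_l|u^l_{n,s}|.$$

Summation over $n$ and the Cauchy–Schwarz inequality yield

$$\frac{(R_r^j)^2}{2\tau_r}\le2+\varepsilon_NR_r^j+\sum_{s>r}R_s.$$

Consequently,

$$R_r^j\le2\tau_r\varepsilon_N+\Big(2\tau_r\Big(2+\sum_{s>r}R_s\Big)\Big)^{1/2}.\tag{11}$$

Since $m_r-m_{r+1}=t_r-m_r\ge\gamma_1>0$, the numbers $m_r$ decrease in $r$. By (9), $\tau_r\mathbb E\,\varepsilon_N\le CN^{m_r}$. Backward induction using (10), (11) and Jensen's inequality therefore gives $\mathbb E\,R_r\le CN^{m_r}$.

Finally, $|x-\Gamma(x-cg)|\ge c\,|x-\Gamma(x-g)|$ for $x\in U$ and $0<c\le1$. Together with Lemma 2 and the Lipschitz property of $h$, this shows that

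$$G(\theta_n)\le C\varepsilon_N+4\sum_{r,j}|u^j_{n,r}|/c_{N,r}.$$

The expected mean gap is thus at most $CN^{-\xi}+C\sum_rN^{m_r-t_r}$. This is at most $CN^{-\gamma_1}$, because (9) implies $\xi\ge\gamma_1$. □

**Remark:** Suppose the stages are instead trained one at a time, backwards, as in [12, 13]. Run each stage for $2N$ updates, and freeze it at an iterate chosen uniformly from $[N,2N)$. The estimate (10) then applies to every stage. With a common exponent $t$, the expected final gap is $O(N^{-\min\{t,\xi\}})$. The dependence of the exponent on $T$ is therefore caused by updating the stages together.

### 3.4 An Example of Non-Convergence

The MDP in Theorem 1 depends on $N$. We now give one fixed MDP on which convergence fails. Its use of a flat function to produce endless oscillation follows the classical examples of non-convergent gradient flows [15].

**Theorem 3** *Let $T=3$ and $K=1$. Let Assumption (B) hold with $t_1,t_2>0$. There is a four-state MDP, with infinitely differentiable costs and transition probabilities affine in the action, on which*

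$$\mathbb P\big(\limsup_nG(\theta_n)>0\big)\ge0.9.$$

**Proof:** Choose a smooth function $\chi$ with $\chi(u+2)=-\chi(u)$, such that $0\le\chi\le1$ on $[0,1]$, $\chi=1$ on $[1/4,3/4]$, and $\chi=0$ on $[1,2]$. For $y>0$, let

$$\omega(y)=e^{-1/y^2},\qquad f(y)=e^{-1/y}\chi(1/y),$$

and let both functions vanish for $y\le0$. Both are smooth. For a small $\sigma>0$, apply Section 2.3 with

$$q_2(a)=-\sigma\int_0^a\omega(1-u)\,du,\qquad f_2(a)=\sigma f(1-a),$$

$$q_1=0,\qquad f_1(a)=a,\qquad q_0(a)=\tfrac14a^4-\tfrac32a^2.$$

Writing $\theta=(z,x,1-y)$, we have

$$h_0=z^3-3z-x,\qquad h_1=-\sigma f(y),\qquad h_2=-\sigma\omega(y).$$

*Stage 2 creeps towards $y=0$.* Here $A_2\le C\sigma$. Apply Lemma 1 and Chebyshev's inequality at the powers of two. For small $\sigma$, with probability at least $0.9$, we have $\mathrm{osc}_2(n)\le n^{-\xi/2}/4$ for all $n$. We work on this event.

Put $Y_n=y_n+M_{\infty,2}-M_{n,2}$, so that $Y_1\in[3/4,5/4]$. While $Y_n$ remains positive, no clipping occurs and

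$$Y_{n+1}=Y_n-\sigma c_{n,2}\bar\omega_n.$$

Here $\bar\omega_n$ is an average of $\omega$ over points within $d_n=\delta_n+n^{-\xi/2}$ of $Y_n$.

We claim that $Y_n\ge l_n:=1/(4\sqrt{\log(n+2)})$ for all $n$, if $\sigma$ is small. Fix $n_1$, independent of $\sigma$, such that $d_n\le l_n$ for $n\ge n_1$. For small $\sigma$ we have $Y_n\ge1/2$ up to time $n_1$. Afterwards there are two cases.

- If $Y_n\ge2l_n$, the decrement is at most $\sigma n^{-1/2}\le l_n$.
- If $l_n\le Y_n<2l_n$, the decrement is at most $\sigma\omega(3l_n)=\sigma(n+2)^{-16/9}\le l_n-l_{n+1}$.

The claim follows by induction.

Both $d_n$ and the decrement are consequently $o(Y_n^3)$. So $\omega=(1+o(1))\omega(Y_n)$ at every point involved in step $n$. With $\Phi(y)=\int_y^2du/\omega(u)$, this gives

$$\Phi(Y_{n+1})-\Phi(Y_n)=(1+o(1))\sigma c_{n,2},\qquad\text{so}\qquad\Phi(Y_n)\sim\sigma n^{t_2}/t_2.$$

Since $\Phi(y)\sim\frac12y^3e^{1/y^2}$ as $y\downarrow0$, the nondecreasing sequence $u_n=1/Y_n$ satisfies $u_n^2-3\log u_n=t_2\log n+O(1)$. Hence

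$$u_n\to\infty,\qquad u_n=O(\sqrt{\log n}),\qquad u_{2n}-u_n\to0,\qquad 1/y_n-u_n\to0.\tag{12}$$

*Stage 1 sweeps across $U$ forever.* For large integers $i$, let $I_i$ be the interval of indices $n$ with $2i-\frac12\le u_n<2i+\frac32$. By (12), $(-1)^if(y_n)\ge0$ throughout $I_i$.

Moreover, $I_i$ contains a range $[m,2m]$ on which $|\chi(1/y_n)|=1$, and $m\to\infty$ with $i$. Over this range,

$$\sum_nc_{n,1}|f(y_n)|\ge m^{t_1-o(1)}\to\infty.$$

Since $J_1$ is linear in $x$, we have $\hat h_{n,1}=-\alpha_n\sigma f(y_n)$ with $\alpha_n\in[1/2,1]$. Restart (3) at the beginning of $I_i$. The resulting sequence is monotone on $I_i$, and for large $i$ it ends at $(-1)^i16$.

By Lemma 1 and monotonicity in $m$, $\mathrm{osc}_1(m)\to0$ almost surely. Lemma 2 now shows that, for even $i\to\infty$, the sequence $x_n$ on $I_i$ is uniformly within $o(1)$ of a nondecreasing sequence running from $-16+o(1)$ to $16$.

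*Stage 0 cannot remain stationary.* Suppose $G(\theta_n)\to0$. At $z=\pm16$ the direction $-h_0$ points strictly into $U$. So the stage-0 component of $G$ vanishes only where $h_0=0$. By compactness, $z_n^3-3z_n-x_n\to0$.

For large even $i$, $z_n$ must therefore pass from below $-2$ to above $2$ during $I_i$. Its increments are $O(c_{n,0}/\delta_n)$, which tends to zero. So there are $n<n'$ in $I_i$ with $z_n=-1+o(1)$ and $z_{n'}=1+o(1)$. Then $x_n=2+o(1)$ and $x_{n'}=-2+o(1)$, contradicting the approximate monotonicity of $x_n$. □

Since $G$ is continuous, the distance from $\theta_n$ to $\{G=0\}$ does not tend to zero on this event. This set includes the boundary stationary points that are set aside in [2]. The example satisfies Assumption (A) of [2], and the theorem covers the step-sizes used in its experiments.

## 4. Comparison of Step-Size Schedules

**Corollary 1** *Let $\varrho=k/(k+1)$.*

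(a) *If $t_0\le\dots\le t_{T-1}$, then $\gamma_k\le t_0\varrho^{T-1}$, with equality when all $t_r$ are equal. If in addition $T\ge3$ and $t_1-t_0\ge(k+1)\varrho^{T-2}t_0$, then $\gamma_k=0$.*

(b) *For every schedule, $\gamma_k\le kt_0/(T+k-1)$. For $k=1$, equality holds at $t_r=t_0(T-r)/T$, and this schedule satisfies (9) whenever $T\ge t_0/\xi$.*

(c) *Suppose all $t_r$ equal some $t>0$. There is a $C$ independent of $T$ with the following property. For every $0<\epsilon\le(CT)^{-C}$, there is a 60-state, five-feature MDP satisfying (A$_1$) on which, with probability at least $0.9$, $G(\theta_n)>\epsilon$ for all $n\le\epsilon^{-2^{T-1}}$.*

**Proof:** Unrolling (1) gives

$$t_0-m_0=t_0\varrho^{T-1}-(1-\varrho)\sum_{s=1}^{T-2}\varrho^s(t_s-t_0).$$

For equal exponents, $t_r-m_r=t_0\varrho^{T-1-r}$. These identities prove (a).

For (b), assume $\gamma_k>0$. Then $k(m_r-m_{r+1})=t_r-m_r\ge\gamma_k$ for $r\le T-2$. So $t_0\ge\gamma_k+m_0\ge\gamma_k(1+(T-1)/k)$. For $k=1$ and the stated schedule, $m_r=t_0(T-1-r)/T$, and every $t_r-m_r$ equals $t_0/T$.

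For (c), apply Theorem 1 with $N=\lceil\epsilon^{-2^{T-1}}\rceil$. Since $t<1/2$, we have $\gamma_1<2^{-T}$. The gap is therefore at least $(C_0T)^{-3}\sqrt\epsilon/2$, which exceeds $\epsilon$ when $C$ is large. □

The experiments in [2] use $d=0.167$, $\beta=0.55$ and $t_r=0.05r$. Take five stages, make stage $0$ cost-free, and apply Theorem 1 with $k=1$ to stages $1,\dots,4$. Then $m_3=0.075$, $m_2=0.0875$ and $m_1=0.06875>t_1$. The exponent is zero, so for this schedule the worst-case gap under (A$_1$) does not decay with $N$.

Table 1 compares schedules with the same $d$ and $\beta$ and with $\bar t=0.1$, for which (9) holds. The first two rows are exact by Theorems 1 and 2. The last row is the upper bound from the remark in Section 3.3.

**Table 1.** The exponent $p$ for which order $\epsilon^{-p}$ updates give a worst-case expected mean gap $\epsilon$, under (A$_1$) with $K=5$

| Schedule | $T=3$ | $T=5$ | $T=10$ | $T=20$ |
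|---|---|---|---|---|
| Common step-size | 40 | 160 | 5,120 | 5,242,880 |
| Reversed, $t_r=0.1(T-r)/T$ | 30 | 50 | 100 | 200 |
| One stage at a time (final gap) | ≤ 10 | ≤ 10 | ≤ 10 | ≤ 10 |

## 5. Conclusions

We determined the worst-case stationarity exponent of P-ACA for five state-aggregation features and power-law step-sizes with all $t_r>0$, under Assumptions (A$_1$) and (B) and condition (9). Making the later stages faster does not reproduce backward induction, because a fast stage that keeps moving disturbs the stages before it. Slowing the later stages instead raises the exponent from exponentially small in $T$ to order $1/T$.

Several questions remain. For $k\ge2$ and a common exponent $0<t\le\xi$, our bounds place the true exponent between $t2^{1-T}$ and $t(k/(k+1))^{T-1}$. It is exponentially small, but we have not determined its base. The upper bound is proved only for indicator features. Finally, our results measure stationarity, as [2] does, and do not bound the excess cost over the optimal policy.
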